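# On facial reduction for nonlinear programming over semialgebraic cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification that yields Lagrange multipliers cannot hold for all affine conic constraints. We develop a theory for nonlinear conic programming that does contain the affine case. For a semialgebraic closed convex cone, we show that the linearized constraint determines a canonical flag of subspaces with rational weights. A point is called facially regular when the linear relations obeyed by the linearization hold for the nonlinear constraint up to higher weighted order. This follows from a constant rank condition along the flag, which holds under Robinson's condition and for every affine constraint, and which is the CRSC condition in nonlinear programming.

Our results apply to $C^\infty$ constraints at facially regular points, and to $C^1$ constraints under the rank condition. At such a point the problem has the minimal face and the tangent cone of its linearization. If the point is a local minimizer, or a limit point of the safeguarded Augmented Lagrangian method, it satisfies the multiplier rule of Borwein and Wolkowicz. A Hölder error bound also holds. For amenable cones its best exponent in $(0,1]$ is given by the weights, which extends Sturm's error bound to nonlinear semidefinite constraints of this kind and sharpens it.

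**Key words:** Nonlinear conic optimization, Facial reduction, Constraint qualifications, Error bounds, Augmented Lagrangian methods.

## 1 Introduction

We consider the *nonlinear conic programming* problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad\text{subject to}\ \ G(x)\in\mathcal K,\tag{NCP}$$

where $\mathbb E$ is a Euclidean space, $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb E$ are of class $C^1$, and $\mathcal K\subseteq\mathbb E$ is a semialgebraic closed convex cone. The feasible set is $\Omega$. Nonlinear programming (NLP), nonlinear semidefinite programming (NLSDP), second-order cone programming, copositive programming, and optimization over Euclidean distance matrices all have this form. We do not assume that $f$ or $G$ is semialgebraic.

Andreani, Gómez, Haeser, Mito, and Ramos [2] built a convergence theory for (NCP) on sequential optimality conditions, with the aim of reaching problems where Robinson's constraint qualification (CQ) fails. They proved that feasible limit points of an Augmented Lagrangian method satisfy the *Complementary Approximate KKT* (CAKKT) condition, provided that a generalized Łojasiewicz inequality holds. They also identified the weakest CQ under which CAKKT implies the Karush-Kuhn-Tucker (KKT) conditions.

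In NLP, such results are useful because there are simple CQs that cover both the Mangasarian-Fromovitz case and the affine case. A prominent one is the *constant rank of the subspace component* (CRSC) [7], which descends from Janin's condition [15]. Nothing similar can imply KKT in conic programming, since a linear problem over a second-order cone may have no multiplier at its solution (see [1]). The conic constant rank conditions of [3, 4, 5] therefore exclude some affine constraints. Indeed, for an affine second-order cone constraint, the condition of [5] is equivalent to a Lipschitz error bound [14]. Recent analyses of Augmented Lagrangian methods also rest on Lipschitz error bounds or closely related conditions [6, 16].

Convex conic constraints, by contrast, can be treated with no CQ. Borwein and Wolkowicz [13] showed that multipliers exist once the cone is replaced by the minimal face of the problem; see also [24]. Sturm [30] proved that a linear matrix inequality has a Hölder error bound with exponent $2^{-d}$, where the *singularity degree* $d$ counts facial reduction steps. His theorem has been extended to other cones and refined in [17, 18, 20, 29], always for affine constraints. Nonlinear theories of degenerate constraints, such as 2-regularity [10], ask second derivatives to compensate for the degeneracy, which they cannot do in the affine case.

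This paper joins the two theories. Instead of asking when multipliers exist, we ask when a nonlinear conic constraint behaves like its linearization, however degenerate the latter may be. Our contributions are the following.

1. Every linear system over a semialgebraic cone has a canonical flag of subspaces with rational weights (Theorem 3.2). It records the rate at which the system collapses onto its minimal face as a relaxation is removed.

2. The flag leads to a condition that we call *facial regularity*, and to a constant rank condition that implies it. The rank condition holds under Robinson's CQ and for all affine constraints. For $C^\infty$ constraints, it also holds after almost every translation that preserves a prescribed linear structure (Proposition 4.1). In NLP it is exactly CRSC.

3. Suppose that the rank condition holds at $\bar x\in\Omega$, or that $G$ is $C^\infty$ and $\bar x$ is facially regular. Then the minimal face and the tangent cone at $\bar x$ are those of the linearization, and a Hölder error bound holds. For amenable cones we determine its best exponent (Theorem 5.2).

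4. Under the same hypothesis, the Borwein-Wolkowicz rule at $\bar x$ is equivalent to a strengthened form of CAKKT (Theorem 5.4). It holds whenever $\bar x$ is a limit point of the algorithm of [2], with no Łojasiewicz assumption (Theorem 6.1).

The use of weights to separate a principal part from harmless terms is borrowed from the theory of semi-quasihomogeneous singularities [9]. Power laws in degenerate semidefinite programs were studied, through facial reduction sequences, in [22, 29, 30]. Constant rank on the orthogonal complement of a minimal face is the idea of [4]. Example 7.1 shows that constant rank on that single subspace is not enough in our setting.

This paper is organized as follows. Section 2 collects background material. Section 3 constructs the weights, and Section 4 introduces the new conditions. Section 5 proves the results on faces, error bounds, and optimality. Section 6 treats the Augmented Lagrangian method. Section 7 specializes the theory to NLP and NLSDP, and Section 8 contains final remarks.

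## 2 Preliminaries

### 2.1 Notation and background

We write $\mathbb B$ for closed unit balls, $K^\circ$ for the polar of a cone $K$, $\Pi_K$ for the projection onto $K$, and $T_S(z)$ for the tangent cone to a set $S$ at $z$. We put $\mathcal K_\varepsilon:=\{z:\operatorname{dist}_{\mathcal K}(z)\le\varepsilon\}$.

The relation $a\lesssim b$ means $a\le Cb$ for a constant independent of $\varepsilon$ and of the variable points, and $a\asymp b$ means $a\lesssim b\lesssim a$. For symmetric convex sets, $\asymp$ means mutual inclusion up to constant factors. The relation $a=o(b)$ at a point means that, for each $\delta>0$, we have $|a|\le\delta b$ near that point.

We use standard facts about semialgebraic sets [11]: the existence of semialgebraic selections, Puiseux expansions in one variable, the Łojasiewicz inequality, and partitions into finitely many smooth manifolds.

We also use Robinson's stability theorem in the following form [12, Theorem 2.87 and Corollary 2.91]. Let $H$ be $C^1$, let $S$ be closed and convex with $H(0)\in S$, and let $H(0)+DH(0)d\in\operatorname{int}S$ for some $d$. Then

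$$\operatorname{dist}_{H^{-1}(S)}(u)\lesssim\operatorname{dist}_S(H(u))\ \text{ near }0,\qquad T_{H^{-1}(S)}(0)=DH(0)^{-1}T_S(H(0)).\tag{1}$$

### 2.2 The minimal face and optimality conditions

Throughout, $\bar x\in\Omega$ is fixed, and

$$\bar z:=G(\bar x),\qquad A:=DG(\bar x),\qquad L:=\{d\in\mathbb R^n:\bar z+Ad\in\mathcal K\}.$$

Let $F$ be the smallest face of $\mathcal K$ containing $\bar z+AL$. Then $F=\mathcal K\cap\operatorname{span}F$, and there is $d_0\in L\cap\mathbb B$ with $\bar z+Ad_0\in\operatorname{ri}F$.

By the Łojasiewicz inequality, there is $\beta\in(0,1]$ such that

$$\operatorname{dist}_F(z)\lesssim\operatorname{dist}_{\mathcal K}(z)^\beta\qquad\text{for }z\in\operatorname{span}F\text{ near }\bar z.\tag{2}$$

A cone is *amenable* when each of its faces satisfies this estimate on its whole span with $\beta=1$. For such cones we always take $\beta=1$. Polyhedral, symmetric, and hyperbolicity cones are amenable [18, 19].

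Following [13], we say that $\bar x$ satisfies the *facial KKT* conditions when there is $\Lambda$ with

$$\nabla f(\bar x)+A^*\Lambda=0,\qquad\Lambda\in F^\circ,\qquad\langle\Lambda,\bar z\rangle=0.\tag{3}$$

The KKT conditions ask for $\Lambda\in\mathcal K^\circ$ instead.

We say that $\bar x$ satisfies *strong CAKKT* when there are $x^k\to\bar x$ and $\Lambda^k\in\mathcal K^\circ$ such that

$$\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0,\qquad\langle\Lambda^k,G(x^k)\rangle\to0,\qquad\|\Lambda^k\|\operatorname{dist}_{\mathcal K}(G(x^k))\to0.\tag{4}$$

By Moreau's decomposition, this implies CAKKT as in [2, Definition 3.3]. At a local minimizer, the proof of [2, Theorem 3.2] produces sequences satisfying the first limit, with $\Lambda^k=\rho_k\Pi_{\mathcal K^\circ}(G(x^k))$ and $\rho_k\|\Pi_{\mathcal K^\circ}(G(x^k))\|^2\to0$. Hence every local minimizer satisfies (4).

## 3 The weights of a linear conic system

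Relaxing $\mathcal K$ to $\mathcal K_\varepsilon$ makes the linearized system strictly feasible. The room gained in each direction is measured by

$$B_\varepsilon:=\{v\in\mathbb B:\ \text{there is }d\in\mathbb B\text{ with }\bar z+Ad+v\in\mathcal K_\varepsilon\text{ and }\bar z+Ad-v\in\mathcal K_\varepsilon\},\qquad\varepsilon\ge0.$$

These sets are compact, convex, and symmetric, and they form a semialgebraic family that increases with $\varepsilon$. Taking $d=0$, and taking convex combinations with $\bar z$, gives

$$\varepsilon\mathbb B\subseteq B_\varepsilon\subseteq\mathbb B\quad(\varepsilon\le1),\qquad tB_\varepsilon\subseteq B_{t\varepsilon}\quad(0\le t\le1).\tag{5}$$

The principal axes of $B_\varepsilon$ may rotate as $\varepsilon\to0$. The next lemma shows that they can nevertheless be replaced by fixed axes.

**Lemma 3.1.** *Let $\{S_\varepsilon\}_{0<\varepsilon\le1}$ be a semialgebraic family of symmetric convex bodies in $\mathbb R^m$ with $S_{\varepsilon/2}\asymp S_\varepsilon$. Then there are an orthonormal basis and rational numbers $a_1,\dots,a_m$ such that $S_\varepsilon\asymp\Delta_\varepsilon\mathbb B$ for small $\varepsilon$, where $\Delta_\varepsilon=\operatorname{Diag}(\varepsilon^{a_1},\dots,\varepsilon^{a_m})$ in that basis.*

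*Proof.* By John's ellipsoid theorem and semialgebraic selection,

$$S_\varepsilon\asymp O(\varepsilon)\operatorname{Diag}(\sigma_1(\varepsilon),\dots,\sigma_m(\varepsilon))\,\mathbb B,$$

where $O(\varepsilon)$ is orthogonal, $\sigma_i(\varepsilon)>0$, and all these functions are semialgebraic. Puiseux expansions give $\sigma_i(\varepsilon)\asymp\varepsilon^{a_i}$ with $a_i$ rational, and $\|O(\varepsilon)-O_0\|\lesssim\varepsilon^b$ for some orthogonal $O_0$ and some $b>0$. After a rotation, $O_0=I$.

Put $T(\varepsilon):=O(\varepsilon)^TO(\varepsilon/2)$. Since $S_{\varepsilon/2}\asymp S_\varepsilon$, the matrices $\Delta_\varepsilon^{-1}T(\varepsilon)\Delta_\varepsilon$ are bounded. Thus

$$|T_{il}(\varepsilon)|\lesssim\varepsilon^{a_i-a_l}\qquad\text{and}\qquad\|T(\varepsilon)-I\|\lesssim\varepsilon^b.$$

Fix a small $\varepsilon$ and let $X_k:=\Delta_\varepsilon^{-1}\big(T(2^{-k}\varepsilon)-I\big)\Delta_\varepsilon$. If $a_i>a_l$, the first estimate gives $|(X_k)_{il}|\lesssim2^{-k(a_i-a_l)}$. If $a_i\le a_l$, the second gives $|(X_k)_{il}|\lesssim2^{-kb}$. Hence $\sum_k\|X_k\|$ is bounded independently of $\varepsilon$, and so are the products

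$$(I+X_0)\cdots(I+X_k)=\Delta_\varepsilon^{-1}O(\varepsilon)^TO(2^{-k-1}\varepsilon)\Delta_\varepsilon.$$

Letting $k\to\infty$ shows that $\Delta_\varepsilon^{-1}O(\varepsilon)^T\Delta_\varepsilon$ is bounded. Its determinant is $\pm1$, so its inverse is bounded too. Therefore $O(\varepsilon)\Delta_\varepsilon\mathbb B\asymp\Delta_\varepsilon\mathbb B$. $\square$

**Theorem 3.2.** *There are unique rational numbers $0=\alpha_0<\alpha_1<\dots<\alpha_s=1$ and subspaces $\mathbb E=W_0\supseteq W_1\supsetneq\dots\supsetneq W_s$ with the following property. If $P_j$ is the orthogonal projection onto $W_j$ and*

$$\|v\|_\varepsilon:=\max_{0\le j\le s}\varepsilon^{-\alpha_j}\|P_jv\|,$$

*then $B_\varepsilon\asymp\{v:\|v\|_\varepsilon\le1\}$ for $0<\varepsilon\le1$. Moreover, $W_1=F^\perp$.*

*Proof.* By (5), Lemma 3.1 applies to $B_\varepsilon$, its exponents lie in $[0,1]$, and its conclusion extends to all $\varepsilon\in(0,1]$. Let the $\alpha_j$ be the distinct elements of $\{0,1,a_1,\dots,a_m\}$. Let $W_j$ be spanned by the basis vectors with $a_i\ge\alpha_j$; the space $W_s$ may be zero. Then $\|\Delta_\varepsilon^{-1}v\|\asymp\|v\|_\varepsilon$, which proves existence.

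For uniqueness, note that the stated property gives

$$W_j=\Big\{U\in\mathbb E:\ \max_{v\in B_\varepsilon}\langle U,v\rangle=O(\varepsilon^t)\text{ as }\varepsilon\to0\Big\}\qquad\text{for }\alpha_{j-1}<t\le\alpha_j.\tag{6}$$

By compactness, $B_0=\bigcap_{\varepsilon>0}B_\varepsilon$, so $\operatorname{span}B_0=W_1^\perp$. If $\bar z+Ad\pm v\in\mathcal K$, then the midpoint lies in the face $F$, and so do both endpoints. Hence $B_0\subseteq\operatorname{span}F$. Conversely, the choice $d=d_0$ shows that every small $v\in\operatorname{span}F$ lies in $B_0$. $\square$

We call the $\alpha_j$ the *weights*, and the $W_j$ the *flag*, of the linearized system. Note that $P_j\bar z=0$ for $j\ge1$. Define

$$A_j:=P_jA,\qquad N:=\ker A_1,\qquad|d|_\varepsilon:=\max\Big\{\|d\|,\ \max_{j\ge1}\varepsilon^{-\alpha_j}\|A_jd\|\Big\},$$

$$\gamma:=\max\{\alpha_j:\ j\ge1,\ \ker A_j=N\}.\tag{7}$$

Then $L\subseteq N\subseteq\ker A_j$ for $j\ge1$, and $|d|_\varepsilon=\|d\|$ for $d\in N$.

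In the scaled norms, the relaxed systems are uniformly bounded and uniformly strictly feasible.

**Lemma 3.3.** *There are $c,C>0$ such that, for every $\varepsilon\in(0,1]$:*

*(a) if $d\in\mathbb B$ and $\bar z+Ad\in\mathcal K_\varepsilon$, then $|d|_\varepsilon\le C$;*

*(b) there is $d_\varepsilon\in\mathbb B$ with $|d_\varepsilon|_\varepsilon\le C$ such that $\bar z+Ad_\varepsilon+v\in\mathcal K_\varepsilon$ whenever $\|v\|_\varepsilon\le c$.*

*Proof.* (a) The point $z:=\bar z+Ad/2$ lies in $\mathcal K_{\varepsilon/2}$. Let $t:=(1+\|\bar z\|+\|A\|)^{-1}$. Since $\mathcal K$ is a cone, $z\pm tz\in\mathcal K_\varepsilon$, so $tz\in B_\varepsilon$. By Theorem 3.2, $\|A_jd\|=2\|P_jz\|\lesssim\varepsilon^{\alpha_j}$ for $j\ge1$.

(b) Let $e_1,\dots,e_m$ be the basis used in the proof of Theorem 3.2. For some fixed $c'>0$, the vectors $v_i:=c'\varepsilon^{a_i}e_i$ lie in $B_\varepsilon$. Choose $d^i\in\mathbb B$ with $\bar z+Ad^i\pm v_i\in\mathcal K_\varepsilon$, and let $d_\varepsilon$ be the average of the $d^i$. By convexity,

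$$\bar z+Ad_\varepsilon+\frac1m\sum_it_iv_i\in\mathcal K_\varepsilon\qquad\text{whenever all }|t_i|\le1.$$

This gives $c$, and the bound on $|d_\varepsilon|_\varepsilon$ follows from (a). $\square$

The symbols $c$, $C$, and $d_\varepsilon$ keep this meaning below.

## 4 Facial regularity

If $j\ge1$, $U\in W_j$, and $A^*U=0$, then $\langle U,\bar z+Ad\rangle=0$ for every $d$. Our condition asks $G$ to obey each of these linear relations up to an error of higher weight.

**Definition 4.1.** Let $\nu(x):=\max_{j\ge1}\|P_jG(x)\|^{1/\alpha_j}$. We say that $\bar x$ is *facially regular* if, for every $j\ge1$ and every $U\in W_j\cap\ker A^*$,

$$\langle U,G(x)\rangle=o\big(\nu(x)^{\alpha_j}\big)\qquad\text{as }x\to\bar x.\tag{8}$$

We say that the *graded constant rank* (GCR) condition holds at $\bar x$ if, for every $j\ge1$, the rank of $P_jDG(x)$ is constant near $\bar x$.

Lemma 4.2 below shows that GCR implies facial regularity. We first show that GCR is the typical behavior when degeneracy is caused by a linear structure, such as zero or repeated entries in a matrix.

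**Proposition 4.1.** *Suppose that $G$ takes values in an affine subspace $\mathcal V$. Let $\mathcal V_0$ be the parallel linear subspace, and let $S:=\mathcal K\cap\mathcal V$.*

*(a) If $0$ is an interior point of $\bar z+\operatorname{Im}A-S$ relative to $\mathcal V_0$, then GCR holds at $\bar x$. In particular, GCR holds under Robinson's CQ, and it holds whenever $G$ is affine.*

*(b) If $G$ is $C^\infty$, then for almost every $y\in\mathcal V_0$ the constraint $G(x)+y\in\mathcal K$ satisfies GCR at all of its feasible points.*

*Proof.* (a) The hypothesis implies that $\bar z+\operatorname{Im}A$ meets $\operatorname{ri}S$. The face $F$ therefore contains a relative interior point of $S$, and hence all of $S$. The hypothesis now gives $\mathcal V_0\subseteq\operatorname{Im}A+\operatorname{span}F$. For $j\ge1$ it follows that

$$\operatorname{Im}P_jDG(x)\subseteq P_j\mathcal V_0=\operatorname{Im}A_j.$$

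Since rank is lower semicontinuous, it is constant near $\bar x$. The two particular cases are $\mathcal V=\mathbb E$ and $\mathcal V=G(\mathbb R^n)$.

(b) We use Sard's theorem, as in [28]. Partition $S$ into finitely many smooth manifolds $S_i$. Almost every $y$ is a regular value of all the maps $(x,z)\mapsto z-G(x)$ from $\mathbb R^n\times S_i$ to $\mathcal V_0$. For such $y$ and every feasible $x$, we get $\operatorname{Im}DG(x)-T_S(G(x)+y)=\mathcal V_0$. This is the tangential form of the hypothesis of (a). $\square$

The remaining results use the following hypothesis.

**Assumption A.** Either GCR holds at $\bar x$, or $G$ is $C^\infty$ and $\bar x$ is facially regular.

We next choose coordinates. A flag and a subspace always admit a common adapted basis. So there is a linear projection $Q$ of $\mathbb E$ onto $\operatorname{Im}A$ that maps each $W_j^\perp$ into itself, that is, $P_jQ=P_jQP_j$. With $A^\dagger$ the pseudoinverse, the map

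$$x\mapsto u:=x-\bar x+A^\dagger Q\big(G(x)-\bar z-A(x-\bar x)\big)$$

has derivative $I$ at $\bar x$. Let $x=\xi(u)$ be its local inverse, and put $\tilde G:=G\circ\xi$. Since $Au=Q(\tilde G(u)-\bar z)$, we have

$$\tilde G(u)=\bar z+Au+R(u),\qquad R:=(I-Q)(\tilde G-\bar z),\qquad A_ju=P_jQP_j\tilde G(u)\quad(j\ge1).\tag{9}$$

Also $R(0)=0$ and $DR(0)=0$. Let $\mu(u):=\max_{j\ge1}\|A_ju\|^{1/\alpha_j}$.

**Lemma 4.2.** *GCR implies facial regularity. Under Assumption A:*

*(R1) for every $\delta>0$ there is $r>0$ such that, if $\varepsilon\in(0,1]$ and $|u|_\varepsilon\le r$, then $\|DR(u)d\|_\varepsilon\le\delta|d|_\varepsilon$ for all $d$, and consequently $\|R(u)\|_\varepsilon\le\delta|u|_\varepsilon$;*

*(R2) for every $j\ge1$, $\ \|P_jR(u)\|+\|P_jDR(u)u\|=o(\mu(u)^{\alpha_j})$ as $u\to0$.*

*Proof.* The component $j=0$ of (R1) follows from the continuity of $DR$. Fix $j\ge1$.

*Case 1: GCR holds.* By (9), $\ker P_jD\tilde G(u)\subseteq\ker A_j$. For small $u$ the dimensions agree, so the two kernels coincide. Hence

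$$P_jDR(u)\text{ vanishes on }\ker A_j,\qquad\text{and so}\qquad\|P_jDR(u)d\|\lesssim\|DR(u)\|\,\|A_jd\|.\tag{10}$$

Integration along $[0,u]$ gives $\|P_jR(u)\|=o(\|A_ju\|)$. This proves (R1) and (R2). For $U\in W_j\cap\ker A^*$ we get $\langle U,\tilde G(u)\rangle=\langle U,R(u)\rangle=o(\|A_ju\|)$. By (9), $\|A_ju\|\lesssim\|P_j\tilde G(u)\|\le\nu(\xi(u))^{\alpha_j}$, so (8) holds.

*Case 2: $G$ is $C^\infty$ and $\bar x$ is facially regular.* Let $Y\in W_j$ and $\varphi:=\langle Y,R\rangle$. The vector $U:=(I-Q)^*Y$ lies in $W_j\cap\ker A^*$, and $\varphi=\langle U,\tilde G\rangle$. So (8) gives $\|P_jR\|=o\big((\nu\circ\xi)^{\alpha_j}\big)$ for every $j\ge1$. Since $P_j\tilde G(u)=A_ju+P_jR(u)$, it follows that $\mu\asymp\nu\circ\xi$ near $0$. Therefore

$$\varphi(u)=o(\mu(u)^{\alpha_j}).\tag{11}$$

Choose linear coordinates $u=(u_0,u_1,\dots,u_s)$, in possibly empty blocks, such that $\ker A_i=\{u_i=\dots=u_s=0\}$ for $i\ge1$. Give the coordinates in $u_i$ the weight $\alpha_i$. Write $u_+=(u_1,\dots,u_s)$ and

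$$\Theta_\varepsilon u:=(u_0,\varepsilon^{\alpha_1}u_1,\dots,\varepsilon^{\alpha_s}u_s).$$

Then $|d|_\varepsilon\asymp\|\Theta_\varepsilon^{-1}d\|$. A monomial in $u_+$ of total weight $a$ is $O(\mu(u)^a)$. For fixed $w$ we have $\mu(\Theta_\varepsilon w)=O(\varepsilon)$.

Take an integer $q>1/\alpha_1$. Taylor's formula in $u_+$ gives

$$\varphi(u)=\sum_{|\ell|<q}c_\ell(u_0)u_+^\ell+\sum_{|\ell|=q}c_\ell(u)u_+^\ell,$$

with smooth coefficients. The monomials in the second sum have weight greater than $1$.

Substitute $u=\Theta_\varepsilon w$ and let $\varepsilon\to0$. By (11), the result is $O(\varepsilon^{\alpha_j})$ for every $w$ with $w_0$ small, and it is $o(\varepsilon^{\alpha_j})$ when $w_0=0$. Hence $c_\ell$ vanishes near $0$ if $u_+^\ell$ has weight less than $\alpha_j$, and $c_\ell(0)=0$ if the weight equals $\alpha_j$.

The function $D\varphi(u)u$ has an expansion with the same two properties, since its coefficients are $Dc_\ell(u)u+|\ell|c_\ell(u)$. This proves (R2).

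Finally, the expansion shows that the functions $w\mapsto\varepsilon^{-\alpha_j}\varphi(\Theta_\varepsilon w)$ have second derivatives bounded near $0$, uniformly in $\varepsilon\in(0,1]$. Their gradients vanish at $0$, and are therefore $O(\|w\|)$ uniformly in $\varepsilon$. This is (R1). $\square$

## 5 Facial reduction, error bounds, and optimality

We begin by showing that the nonlinear constraint confines its nearly feasible points as tightly as the linearization does.

**Lemma 5.1.** *Under Assumption A, there is $\kappa\in(0,1)$ such that $\kappa\mu(u)\le\operatorname{dist}_{\mathcal K}(\tilde G(u))$ for all small $u$.*

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa^{-\alpha_1}>3C$. Suppose that $u$ is small and $\operatorname{dist}_{\mathcal K}(\tilde G(u))<\varepsilon:=\kappa\mu(u)$. An index attaining the maximum in $\mu(u)$ shows that $|u|_\varepsilon\ge\kappa^{-\alpha_1}>3C$.

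By (R2), $\|R(u)\|_\varepsilon\le c$ once $u$ is small enough. Lemma 3.3(b) then gives $\bar z+Ad_\varepsilon-R(u)\in\mathcal K_\varepsilon$. Averaging with $\bar z+Au+R(u)\in\mathcal K_\varepsilon$ removes the nonlinear term:

$$\bar z+A\,\frac{u+d_\varepsilon}{2}\in\mathcal K_\varepsilon.$$

By Lemma 3.3(a), $|u+d_\varepsilon|_\varepsilon\le2C$. Hence $|u|_\varepsilon\le3C$, a contradiction. $\square$

**Theorem 5.2.** *Let Assumption A hold, and let $\beta$ and $\gamma$ be as in (2) and (7).*

*(a) Near $\bar x$, the set $M:=\{x:G(x)\in\operatorname{span}F\}$ is a $C^1$ manifold with tangent space $N$ at $\bar x$, and $\Omega=\{x\in M:G(x)\in F\}$. For every small neighborhood $\mathcal O$ of $\bar x$, the smallest face of $\mathcal K$ containing $G(\Omega\cap\mathcal O)$ is $F$.*

*(b) $T_\Omega(\bar x)=\operatorname{cl}\operatorname{cone}L$, and $T_\Omega(\bar x)^\circ=A^*(F^\circ\cap\bar z^\perp)$.*

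*(c) For $x$ near $\bar x$,*

$$\operatorname{dist}_\Omega(x)\lesssim\operatorname{dist}_{\mathcal K}(G(x))^{\beta\gamma}.\tag{12}$$

*If $\gamma<1$, no bound of this form with an exponent larger than $\gamma$ holds on any neighborhood of $\bar x$. Thus, for amenable $\mathcal K$, the best exponent in $(0,1]$ is $\gamma$, both for $G$ and for its linearization.*

*Proof.* (a) For small $u\in N$ we have $\mu(u)=0$, so $P_1\tilde G(u)=0$ by (R2). Conversely, $P_1\tilde G(u)=0$ implies $u\in N$ by (9). Hence $M=\xi(N)$ locally.

By Lemma 5.1, feasible points near $\bar x$ lie in $M$, and $\mathcal K\cap\operatorname{span}F=F$. For small $t>0$, the point $\tilde G(td_0)=\bar z+tAd_0+o(t)$ lies in $\operatorname{span}F$, and therefore in $\operatorname{ri}F$. This proves that $F$ is minimal.

(b) Apply (1) to $\tilde G|_N:N\to\operatorname{span}F$, with the set $F$ and the direction $d_0$. It gives

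$$T_\Omega(\bar x)=\{d:Ad\in T_F(\bar z)\}.$$

This cone contains $L$. If $d$ belongs to it and $t>0$, then $A(d+td_0)\in\operatorname{ri}T_F(\bar z)\subseteq\operatorname{cone}(F-\bar z)$, so $d+td_0\in\operatorname{cone}L$. This proves the first formula. Since $\operatorname{Im}A$ meets $\operatorname{ri}T_F(\bar z)$, the second follows from [26, Corollary 16.3.2].

(c) Let $\varepsilon:=\operatorname{dist}_{\mathcal K}(\tilde G(u))$, let $u'$ be the projection of $u$ onto $N$, and let $\gamma=\alpha_j$. Since $\ker A_j=N$, Lemma 5.1 gives

$$\|u-u'\|\lesssim\|A_ju\|\lesssim\varepsilon^\gamma.$$

Thus $\tilde G(u')\in\operatorname{span}F$ is within $O(\varepsilon^\gamma)$ of $\mathcal K$. By (2) it is within $O(\varepsilon^{\beta\gamma})$ of $F$. The estimate in (1), applied to $\tilde G|_N$, now yields (12).

Suppose that $\gamma<1$, so that $j<s$. Choose $w\in\ker A_{j+1}\setminus N$. Both $|\varepsilon^\gamma w|_\varepsilon$ and $\|\varepsilon^\gamma Aw\|_\varepsilon$ are bounded for $\varepsilon\in(0,1]$. Scale $w$ so that they are at most $C$ and $c/2$, respectively.

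Put $u_\pm:=t(d_\varepsilon\pm\varepsilon^\gamma w)$, so that $|u_\pm|_\varepsilon\le2Ct$. For every sufficiently small $t>0$, (R1) gives $\|R(u_\pm)\|_\varepsilon\le tc/2$ for all $\varepsilon\in(0,1]$. By Lemma 3.3(b),

$$\tilde G(u_\pm)=(1-t)\bar z+t\big(\bar z+Ad_\varepsilon\pm\varepsilon^\gamma Aw+R(u_\pm)/t\big)\in\mathcal K_\varepsilon.$$

One of the points $u_\pm$ is at distance at least $t\varepsilon^\gamma\operatorname{dist}_N(w)$ from $N$. Locally $\Omega\subseteq\xi(N)$, and $\xi$ is bi-Lipschitz. Fixing an arbitrarily small $t$ and letting $\varepsilon\to0$ excludes every exponent larger than $\gamma$.

The linearization satisfies GCR and has the same $\gamma$, which gives the last assertion. $\square$

To treat diverging multipliers, we need approximate solutions of the constraint linearized at nearby points, which may be infeasible.

**Lemma 5.3.** *Let Assumption A hold, let $x^k\to\bar x$, and put $\varepsilon_k:=\operatorname{dist}_{\mathcal K}(G(x^k))$.*

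*(a) There are $d^k\to0$ such that $G(x^k)+DG(x^k)d^k\in\mathcal K_{\varepsilon_k/2}$ for large $k$. If GCR holds and $DG$ is locally Lipschitz, they can be chosen with $\|d^k\|\lesssim\operatorname{dist}_\Omega(x^k)$.*

*(b) Let $d\in L$, and let $\eta_k>0$ satisfy $\eta_k\to0$ and $\varepsilon_k/\eta_k\to0$. There are $d^k\to d$ such that $G(x^k)+DG(x^k)d^k\in\mathcal K_{\eta_k}$ for large $k$.*

*Proof.* Write $x^k=\xi(u)$ and omit the index $k$. We construct a step $h$ for $\tilde G$ at $u$ and set $d^k:=D\xi(u)h$. Note that $D\xi(u)\to I$.

(a) If $\varepsilon=0$, take $h=0$. Otherwise put $\eta:=b\varepsilon$, where $b\ge1/\kappa$ is a constant. By Lemma 5.1,

$$\mu(u)\le\eta,\qquad|u|_\eta\le\max\{\|u\|,(\kappa b)^{-\alpha_1}\}.$$

We can thus fix $b$ so that, for large $k$, (R1) applies at $(u,\eta)$ with $\delta=c/(3C+3)$.

Let $u'\to0$ be points with $\tilde G(u')\in\mathcal K$, to be chosen below. They lie in $N$, so $\|R(u')\|_\eta=\|R(u')\|\to0$. Define

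$$e:=R(u)-R(u')-DR(u)(u-u'),\qquad\lambda:=\frac{3\|e\|_\eta}{c},\qquad h:=u'-u+\lambda(d_\eta-u').$$

Using (9), we obtain

$$\tilde G(u)+D\tilde G(u)h=(1-\lambda)\tilde G(u')+\lambda(\bar z+Ad_\eta+v),$$

where $v:=R(u')+DR(u)(d_\eta-u')+e/\lambda$, and the last term is omitted if $e=0$. For large $k$, each of the three terms of $v$ has $\eta$-norm at most $c/3$. By Lemma 3.3(b), the displayed point lies in $\mathcal K_{\lambda b\varepsilon}$ when $\lambda\le1$. It therefore suffices to show that $\lambda\to0$. With the choice $u'=0$, this follows from (R2) and $\mu(u)\le\eta$.

Now let GCR hold and let $DG$ be locally Lipschitz, so that $DR$ is locally Lipschitz too. Take for $u'$ a point of $\tilde G^{-1}(\mathcal K)$ nearest to $u$, and put $t:=\|u-u'\|\asymp\operatorname{dist}_\Omega(x^k)$. Then $\|e\|\lesssim t^2$.

For $j\ge1$, let $\hat u$ be the projection of $u$ onto $(\ker A_j)^\perp$. By (10), the map $P_jR$ is constant along $\ker A_j$, which contains $u'$. Hence

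$$\|P_je\|=\|P_j(R(\hat u)-DR(\hat u)\hat u)\|\lesssim\|A_ju\|^2\lesssim t\,\eta^{\alpha_j}.$$

Here we used $A_ju=A_j(u-u')$ and $\mu(u)\le\eta$. So $\lambda\lesssim t$ and $\|h\|\lesssim t$.

(b) By Lemma 5.1, $|u|_\eta\to0$. For $\lambda\in(0,1]$, let $h:=(1-\lambda)d+\lambda d_\eta-u$. Since $d\in N$, the norm $|h|_\eta$ is bounded uniformly in $k$ and $\lambda$. By (R1), the vector $e:=R(u)+DR(u)h$ satisfies $\|e\|_\eta\le\omega_k$, for some positive $\omega_k\to0$ independent of $\lambda$. Take $\lambda:=\omega_k/c$. Then $h\to d$, and

$$\tilde G(u)+D\tilde G(u)h=(1-\lambda)(\bar z+Ad)+\lambda(\bar z+Ad_\eta+e/\lambda)\in\mathcal K_\eta.\qquad\square$$

**Theorem 5.4.** *Under Assumption A, the following are equivalent, and they hold if $\bar x$ is a local minimizer of (NCP):*

*(i) $\langle\nabla f(\bar x),d\rangle\ge0$ for all $d\in T_\Omega(\bar x)$;*

*(ii) $d=0$ minimizes $\langle\nabla f(\bar x),d\rangle$ over $L$;*

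*(iii) the facial KKT conditions (3) hold;*

*(iv) strong CAKKT holds.*

*Proof.* Local minimizers satisfy (i). Theorem 5.2(b) gives the equivalence of (i), (ii), and (iii).

Suppose that (i) holds. By [27, Theorem 6.11], there is a $C^1$ function $\hat f$ with $\nabla\hat f(\bar x)=\nabla f(\bar x)$ that attains a local minimum on $\Omega$ at $\bar x$. Sequences satisfying (4) for $\hat f$ satisfy it for $f$, which proves (iv).

Suppose that (iv) holds, and let $d\in L$. With $\varepsilon_k$ as in Lemma 5.3, put

$$s_k:=\varepsilon_k(1+\|\Lambda^k\|),\qquad\eta_k:=\frac{\sqrt{s_k}+1/k}{1+\|\Lambda^k\|}.$$

Since $s_k\to0$, we have $\varepsilon_k/\eta_k\to0$ and $\eta_k(1+\|\Lambda^k\|)\to0$. Take $d^k\to d$ from Lemma 5.3(b). As $\Lambda^k\in\mathcal K^\circ$,

$$\langle\Lambda^k,G(x^k)\rangle+\langle DG(x^k)^*\Lambda^k,d^k\rangle\le\eta_k\|\Lambda^k\|.$$

Passing to the limit gives $-\langle\nabla f(\bar x),d\rangle\le0$, which is (ii). $\square$

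**Remark 1.** The KKT conditions of (NCP) at $\bar x$ are those of the linear conic problem in (ii) at $d=0$. So, under Assumption A, a local minimizer lacks a Lagrange multiplier only when this linear problem is solved by $d=0$ and lacks one too. The obstruction is then a linear pathology, of the kind studied in [21].

## 6 An Augmented Lagrangian algorithm

We recall the safeguarded method of [2, Algorithm 1], in its multiplier form.

**Algorithm 1.** Fix tolerances $\delta_k\to0$, a nonempty compact convex set $\mathcal B\subset\mathcal K^\circ$, and parameters $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$. At iteration $k$:

1. Select $\hat\Lambda^k\in\mathcal B$ and find $x^k$ such that
$$\|\nabla f(x^k)+DG(x^k)^*\Lambda^k\|\le\delta_k,\qquad\text{where }\Lambda^k:=\Pi_{\mathcal K^\circ}(\rho_kG(x^k)+\hat\Lambda^k).$$
2. Put $V^k:=(\hat\Lambda^k-\Lambda^k)/\rho_k$. If $k=0$ or $\|V^k\|\le\sigma\|V^{k-1}\|$, keep $\rho_{k+1}=\rho_k$. Otherwise take $\rho_{k+1}\ge\tau\rho_k$.

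Thus either $\rho_k\to\infty$, or $\rho_k$ is bounded and $V^k\to0$.

**Theorem 6.1.** *Let $\bar x$ be a feasible limit point of Algorithm 1 at which Assumption A holds. Along any subsequence converging to $\bar x$:*

*(a) the pairs $(x^k,\Lambda^k)$ satisfy (4), so $\bar x$ has all the properties in Theorem 5.4;*

*(b) if GCR holds and $DG$ is locally Lipschitz, then, with $p:=\beta\gamma$,*

$$\operatorname{dist}_{\mathcal K}(G(x^k))\lesssim\rho_k^{-\frac1{2-p}},\qquad\operatorname{dist}_\Omega(x^k)\lesssim\rho_k^{-\frac p{2-p}},\qquad\|\Lambda^k\|\lesssim\rho_k^{\frac{1-p}{2-p}}.$$

*Proof.* Let $Y^k:=\Pi_{\mathcal K^\circ}(G(x^k))$ and $\varepsilon_k:=\|Y^k\|=\operatorname{dist}_{\mathcal K}(G(x^k))$. Let $b$ bound the norms of the elements of $\mathcal B$. The projection is nonexpansive, so

$$\|\Lambda^k-\rho_kY^k\|\le b.\tag{13}$$

Together with Step 1, this shows that $\rho_kDG(x^k)^*Y^k$ is bounded.

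Take $d^k$ from Lemma 5.3(a). Since $Y^k\in\mathcal K^\circ$ and $\langle Y^k,G(x^k)\rangle=\varepsilon_k^2$, we have $\varepsilon_k^2+\langle DG(x^k)^*Y^k,d^k\rangle\le\varepsilon_k^2/2$. Therefore

$$\rho_k\varepsilon_k^2\le2\,\|\rho_kDG(x^k)^*Y^k\|\,\|d^k\|\lesssim\|d^k\|\to0.\tag{14}$$

By (13), $\|\Lambda^k\|\varepsilon_k\to0$.

Moreau's decomposition gives $\langle\Lambda^k,G(x^k)+V^k\rangle=0$, so it remains to show that $\|\Lambda^k\|\|V^k\|\to0$. If $\rho_k$ is bounded, then $\Lambda^k$ is bounded and $V^k\to0$. If $\rho_k\to\infty$, then

$$\|\Lambda^k\|\|V^k\|\le\frac{(\rho_k\varepsilon_k+b)(\rho_k\varepsilon_k+2b)}{\rho_k}\to0.$$

This proves (a).

Under the hypotheses of (b), Lemma 5.3(a) and (12) allow $\|d^k\|\lesssim\varepsilon_k^p$. Then (14) gives $\rho_k\varepsilon_k^{2-p}\lesssim1$, which is the first estimate. The other two follow from (12) and (13). $\square$

**Remark 2.** In [2, Theorem 4.2], as in [8], the limit in (14) comes from an assumed generalized Łojasiewicz inequality. Here it comes from the constraint qualification. For $p=1$, part (b) says that the multipliers are bounded, in agreement with [6]. For $p<1$, it limits the speed at which they can diverge.

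## 7 Contextualization in some particular cases

### 7.1 Nonlinear programming

Consider constraints $h(x)=0$ and $g(x)\le0$. Let $J_-$ be the set of indices $i$ such that $g_i(\bar x)+\langle\nabla g_i(\bar x),d\rangle=0$ for all $d\in L$. By Farkas' lemma, this is the index set used in [7]. CRSC asks the gradients of the components of $h$ and of the $g_i$, $i\in J_-$, to form a family of constant rank near $\bar x$.

**Proposition 7.1.** *In NLP we have $s=1$ and $\gamma=1$, and GCR is CRSC.*

*Proof.* The space $W_1=F^\perp$ is spanned by the coordinates of $h$ and those in $J_-$. Let $v\in B_\varepsilon$, with associated direction $d$. By Hoffman's bound, $\operatorname{dist}_L(d)\lesssim\varepsilon$. Hence these coordinates of $\bar z+Ad$ are $O(\varepsilon)$. Since $\bar z+Ad\pm v\in\mathcal K_\varepsilon$, so are the same coordinates of $v$. By (6), $\alpha_1=1$. $\square$

Facial regularity is strictly weaker than GCR even here, as $h(x)=(x_1,x_1x_2)$ shows at the origin.

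### 7.2 Nonlinear semidefinite programming

Let $\mathcal K=\mathbb S^m_+$. The flag then comes from weights attached to rows and columns. Put

$$\mathcal Z_\varepsilon:=\{Y=\bar z+Ad+\varepsilon I:\ d\in\mathbb B,\ Y\succeq0\}.$$

**Proposition 7.2.** *There are an orthonormal basis of $\mathbb R^m$, rational numbers $a_1,\dots,a_m\in[0,1]$, and constants $c_1,C_1>0$ such that, for $\varepsilon\in(0,1]$ and $D_\varepsilon:=\operatorname{Diag}(\varepsilon^{a_1},\dots,\varepsilon^{a_m})$,*

$$Y\preceq C_1D_\varepsilon\ \text{ for all }Y\in\mathcal Z_\varepsilon,\qquad Y\succeq c_1D_\varepsilon\ \text{ for some }Y\in\mathcal Z_\varepsilon.\tag{15}$$

*Whenever (15) holds, $W_j$ consists of the matrices supported on the entries $(i,l)$ with $(a_i+a_l)/2\ge\alpha_j$, and each number $(a_i+a_l)/2$ is a weight.*

*Proof.* Let $Y_\varepsilon$ maximize the determinant on $\mathcal Z_\varepsilon$. It is positive definite and semialgebraic in $\varepsilon$. Optimality gives $\operatorname{tr}(Y_\varepsilon^{-1}Y)\le m$, and hence $Y\preceq mY_\varepsilon$, for all $Y\in\mathcal Z_\varepsilon$.

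We have $Y_{\varepsilon/2}+\frac\varepsilon2I\in\mathcal Z_\varepsilon$ and $(Y_\varepsilon+\bar z)/2\in\mathcal Z_{\varepsilon/2}$. So $Y_{\varepsilon/2}\preceq mY_\varepsilon$ and $Y_\varepsilon\preceq2mY_{\varepsilon/2}$. Also, $Y_\varepsilon$ is bounded and $\varepsilon I\preceq mY_\varepsilon$. Lemma 3.1, applied to the ellipsoids $Y_\varepsilon^{1/2}\mathbb B$, now yields (15).

Next, $\mathcal K_\varepsilon\subseteq\{Z:Z\succeq-\varepsilon I\}\subseteq\mathcal K_{\sqrt m\varepsilon}$. With (5) and (15), this gives

$$B_\varepsilon\asymp\{v:-D_\varepsilon\preceq v\preceq D_\varepsilon\}\asymp\{v:|v_{il}|\le\varepsilon^{(a_i+a_l)/2}\text{ for all }i,l\}.$$

The uniqueness in Theorem 3.2 completes the proof. $\square$

Thus GCR says that, for each $t>0$, the family $\{\nabla G_{il}(x):a_i+a_l\ge t\}$ has constant rank near $\bar x$.

Sturm's theorem [30] states that a feasible linear matrix inequality of singularity degree $d$ has an error bound with exponent $2^{-d}$ on bounded sets. Applied to the linearization, it combines with Theorem 5.2(c) to give $\gamma\ge2^{-d}$.

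**Corollary 7.3.** *Let $\mathcal K=\mathbb S^m_+$, let Assumption A hold, and let $d$ be the singularity degree of the linearized constraint. Then $\gamma\ge2^{-d}$, and $\operatorname{dist}_\Omega(x)\lesssim\operatorname{dist}_{\mathcal K}(G(x))^\gamma$ near $\bar x$.*

The first example below shows that $o$ cannot be replaced by $O$ in (8).

**Example 7.1.** Let $\bar x=0\in\mathbb R^2$, let $\phi$ be $C^\infty$ with $\phi(0)=0$ and $\nabla\phi(0)=0$, and let

$$G(x)=\begin{pmatrix}1+x_2&x_1&0\\x_1&\phi(x)&0\\0&0&-x_1^4\end{pmatrix}.$$

Here (15) holds with $a=(0,1,1)$, and $\gamma=1/2$. We have $\nu\asymp\max\{x_1^2,|\phi|\}$, so the origin is facially regular exactly when $\phi=o(x_1^2)$. In that case Theorems 5.2, 5.4, and 6.1(a) apply, although the origin minimizes $f=x_1$ and is not a KKT point for it.

Now take the borderline case $\phi=x_1^2$. Locally we still have $\Omega=\{x_1=0\}$, and $P_1DG(x)$ has constant rank. At $x=(t,0)$ with $t>0$, the distance to $\Omega$ is $t$ and the violation is $t^4$. So the error bound with exponent $\gamma$ fails.

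Next, let $f=x_2-x_1$ and

$$\Lambda=-\begin{pmatrix}1&-1/t&0\\-1/t&1/t^2&0\\0&0&1/(4t^3)\end{pmatrix}\in\mathcal K^\circ.$$

At $(t,0)$ we have $\nabla f+DG^*\Lambda=0$, $\langle\Lambda,G\rangle=t/4$, and $\|\Lambda\|t^4=O(t)$. Hence the origin satisfies strong CAKKT. Yet $f$ decreases at a linear rate along $\Omega$, so the conclusion of Theorem 5.4 fails too.

The second example shows that $\gamma$ can be much larger than Sturm's exponent.

**Example 7.2.** Let $p,q\ge1$ and $m=p+q+1$. For $1<i<m$, define

$$(i',i''):=\begin{cases}(i-1,\,p+1),&i\le p,\\(p,\,i+1),&i>p.\end{cases}$$

Let $G$ be the affine map of $x=(x_2,\dots,x_{m-1})$ with $G_{mm}=1$ and $G_{ii}=G_{i'i''}=G_{i''i'}=x_i$, all other entries being zero. Take $\bar x=0$.

Consider the random walk that moves from $i$ to $i'$ or $i''$ with equal probability and stops at $1$ or $m$. Since $i'<i$, its expected duration $n_i$ is finite. Let $a_i$ be the probability that it stops at $1$. Then

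$$2a_i=a_{i'}+a_{i''},\qquad2n_i=n_{i'}+n_{i''}+2.$$

We claim that (15) holds with these $a_i$.

For $Y\in\mathcal Z_\varepsilon$, put $r_i:=Y_{ii}\varepsilon^{-a_i}$ and $r:=\max_ir_i$. We have $r_1=1$ and $r_m\le2$, and the $2\times2$ minors give $r_i\le1+\sqrt{r_{i'}r_{i''}}$. By induction, $r_i\lesssim r^{1-2^{1-i}}$ for $i<m$. Hence $r$ is bounded, which gives the first part of (15).

For the second part, take $x_i=\tau^{n_i}\varepsilon^{a_i}$ with a small fixed $\tau>0$. Scale row and column $i$ of $G(x)+\varepsilon I$ by $(\tau^{n_i}\varepsilon^{a_i})^{-1/2}$. The resulting diagonal entries are at least $1$, and the other entries are $0$ or $\tau$. This proves the claim.

Solving the recurrence gives $a_{p+1}=(1-2^{-q})a_p$ and $a_p-a_{p+1}=2^{1-p}(1-a_{p+1})$. The variable $x_i$ occurs only in entries of weight $a_i$, and the smallest of these weights is $a_{m-1}=a_p/2$. Therefore

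$$\gamma=\frac{2^{q-1}}{2^q+2^{p-1}-1}.$$

Finally, a facial reduction certificate $U$ satisfies $U_{mm}=0$ and $U_{ii}=-2U_{i'i''}$. Suppose that its block on $\{k,\dots,m\}$ is positive semidefinite, with $k\le p$. These equations force $U_{ii}=0$ first for $i=m-1,\dots,p+1$, and then for $k<i\le p$. So such a step removes only the index $k$. Since $F$ is the ray supported on the entry $(m,m)$, the singularity degree is at least $p+1$.

As $q\to\infty$ we have $\gamma\to1/2$. Thus the singularity degree can be arbitrarily large while the exponent is arbitrarily close to $1/2$.

## 8 Final remarks

Over a semialgebraic cone, the failure of Robinson's CQ has a canonical quantitative description by a flag with rational weights. Under Assumption A, the nonlinear terms are small on the scales that these weights define. The problem then inherits the minimal face, the tangent cone, and the multiplier rule of its linearization, and for amenable cones also its error bound exponent. Feasible limit points of the Augmented Lagrangian method that satisfy the assumption are stationary for the feasible set itself, whether or not Lagrange multipliers exist.

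Facial regularity is a sufficient condition, and we do not claim that it is the weakest one. It is not implied by a Lipschitz error bound: the constraints $\pm x_1-x_2^2\le0$ have such a bound, but violate Theorem 5.2(a) at the origin. Our results therefore complement those of [6, 16].

Three questions remain open. For cones that are not amenable, Theorem 5.2 only places the best exponent between $\beta\gamma$ and $\gamma$. For the exponential cone, logarithmic rates occur [17], and Lemma 3.1 does not apply. Finally, we have given no efficient way to compute the flag. It would be useful to recover it from the diverging multipliers of Algorithm 1.
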